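\documentclass[a4paper,11pt]{article}

\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumitem}
\usepackage[top=1in,bottom=1.25in,left=1.25in,right=1.25in]{geometry}
\usepackage{hyperref}
\setlist{itemsep=2pt,topsep=4pt}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}

\newcommand{\ATL}{\ensuremath{\mathsf{ATL}}}
\newcommand{\GTS}{\ensuremath{\mathsf{GTS}}}
\newcommand{\CGM}{\ensuremath{\mathsf{CGM}}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\Agt}{\mathbb{A}\mathrm{gt}}
\newcommand{\St}{\mathrm{St}}
\newcommand{\Act}{\mathrm{Act}}
\newcommand{\action}{\mathsf{action}}
\newcommand{\paths}{\mathsf{paths}}
\newcommand{\step}{\mathsf{step}}
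\newcommand{\card}{\mathsf{card}}
\newcommand{\rbb}{\mathsf{RBB}}
\newcommand{\coop}[1]{\langle\!\langle #1\rangle\!\rangle\,}
\newcommand{\X}{\mathsf{X}\,}
\newcommand{\U}{\,\mathsf{U}\,}
\newcommand{\R}{\,\mathsf{R}\,}
\newcommand{\pl}{\mathbf{P}}
\newcommand{\opl}{\overline{\mathbf{P}}}
\newcommand{\vrf}{\mathbf{V}}
\newcommand{\ovrf}{\overline{\mathbf{V}}}
\newcommand{\ctr}{\mathbf{C}}
\newcommand{\octr}{\overline{\mathbf{C}}}
\newcommand{\emb}{\mathbf{G}}
\newcommand{\game}{\mathcal{G}}

\title{A Short Proof of the Equivalence of\\
Game-Theoretic and Compositional Semantics\\
for Alternating-Time Temporal Logic}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Goranko, Kuusisto and R\"onnholm proved that their unbounded and
ordinal-bounded game-theoretic semantics (\GTS) for Alternating-Time Temporal
Logic (\ATL) agree with the standard compositional semantics. We give a short,
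self-contained proof of this theorem. It applies to concurrent game models of
any cardinality, and to every time limit bound that is at least the regular
branching bound of the model or, in a finite model, at least the number of
states. A single least progress measure decides the compositional truth value,
the unbounded game and the bounded game together. We need no transfinite
induction, no fixed point characterisation of the strategic operators and no
prior determinacy theorem. Short additional arguments cover all globally stable
time limit bounds and show that the finitely bounded \GTS{} agrees with its own
compositional counterpart.
\end{abstract}

\section{Introduction}

\emph{Alternating-Time Temporal Logic} \ATL{} \cite{AHK02} describes what
coalitions of agents can enforce in a concurrent game model. In its standard,
compositional semantics, a formula $\coop{A}\Phi$ holds at a state if the
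coalition $A$ has a strategy under which every resulting path meets the
temporal objective $\Phi$.

\emph{Game-theoretic semantics} (\GTS) explains truth through a contest in
which Eloise defends a formula and Abelard attacks it; see \cite{HS97}.
Goranko, Kuusisto and R\"onnholm \cite{GKR18} designed such games for \ATL.
Until- and release-formulae are evaluated by building a path step by step, and
one of the players, the \emph{controller}, is responsible for bringing this
process to an end. In the \emph{unbounded} game, the controller loses if it
never ends. In the \emph{$\Gamma$-bounded} game, the controller must name an
ordinal below $\Gamma$, which then decreases at every step. The main theorem
of \cite{GKR18} says that both games yield the standard notion of truth when
$\Gamma$ is large enough for the model. The bound $2^\kappa$ suffices for a
model of cardinality $\kappa$. So does the \emph{regular branching bound}, the
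least infinite regular cardinal that exceeds the number of successors of each
state.

Here we give a short proof of this theorem. For both until and release, the
controller is trying to reach a set $T$ of states by way of a set $K$. Let
$\rho$ be the regular branching bound. Consider the labellings of states by
ordinals up to $\rho$ in which every state with a label below $\rho$ either
lies in $T$, or lies in $K$ and lets the controller force a smaller label. Let
$r$ be their pointwise minimum. Where $r<\rho$, the controller can drive $r$
down and can use it as the time limit. Where $r=\rho$, the opponent can keep
it there for as long as the play stays in $K$, since otherwise one label could
be lowered. These two ways of playing settle all three semantics at once.

The closest earlier works, and the sources of the ideas we use, are the
following.
\begin{itemize}
\item The proof in \cite{GKR18} attaches \emph{winning time labels} to states
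by quantifying over strategies in bounded games. It extracts canonical
strategies, matches the labels of the two players, and studies how the labels
depend on $\Gamma$; this takes five transfinite inductions. It then compares
the bounded game with the unbounded one, and the latter with the compositional
semantics. The games and the regular branching bound are taken from that
paper. Our function $r$ recovers its ordinal labels, and our strategies
correspond to its canonical, $\infty$-canonical and $n$-canonical ones. We
assume none of its results.

\item The same authors treat the larger logic $\mathsf{ATL}^+$ in
\cite{GKR21}, with machinery that they describe as lighter. There, determinacy
is obtained by backward induction for the bounded games, and from the
positional determinacy of B\"uchi games for the unbounded ones.

\item Hella, Kuusisto and R\"onnholm \cite{HKR20} prove a similar theorem for
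bounded games for the modal $\mu$-calculus. They match clock values with
transfinite approximants of fixed points, and obtain the converse direction by
well-founded induction on the game tree; see also \cite{KK22}. To take this
route for \ATL, one must also establish the fixed point characterisations of
until and release (cf.\ \cite{GD06}) for positional strategies on infinite
models, and deal with the unbounded game.

\item \emph{Progress measures} are a standard tool, developed by Klarlund
\cite{Kla94} and Jurdzi\'nski \cite{Jur00} among others; see \cite{BKMP19,Ohl23}
for general accounts. The least measure of a reachability game is the familiar
attractor rank (cf.\ \cite{Zie98}), and constructing it as a pointwise minimum
is the Knaster--Tarski argument \cite{Tar55}.
\end{itemize}

Thus the theorem and the tools are known, and our contribution is the shorter
argument. We read strategies for \emph{both} players off $r$, and check
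directly that the player who is right about the formula wins. No given winning
strategy ever has to be analysed or converted into a strategy for another
game, and determinacy comes out as a consequence.

Sections~\ref{sec:prelim} and~\ref{sec:gts} recall the definitions. The whole
proof of the main theorem is contained in Sections~\ref{sec:embedded}
and~\ref{sec:main}. Section~\ref{sec:stable} extends it to the globally stable
bounds of \cite{GKR18}, and Section~\ref{sec:finite} treats the finitely
bounded semantics. We work in ZFC.

\section{Preliminaries}\label{sec:prelim}

The definitions in this section and the next are those of \cite{GKR18}, in
condensed form.

\begin{definition}
A \textbf{concurrent game model} (\CGM) $\M=(\Agt,\St,\Pi,\Act,d,o,v)$ has a
finite non-empty set $\Agt$ of agents, and non-empty sets $\St$, $\Pi$ and
$\Act$ of states, proposition symbols and actions. At a state $q$, agent $a$
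has a non-empty set $d(a,q)\subseteq\Act$ of actions. For $A\subseteq\Agt$ we
put $\action(A,q)=\prod_{a\in A}d(a,q)$ and $\overline A=\Agt\setminus A$.
Each $\alpha\in\action(\Agt,q)$ leads to a state $o(q,\alpha)$, called a
\textbf{successor} of $q$. The valuation $v$ maps $\Pi$ to subsets of $\St$.

The \textbf{regular branching bound} $\rbb(\M)$ is the least infinite regular
cardinal $\rho$ such that every state has fewer than $\rho$ successors. The
model is \textbf{image-finite} if $\rbb(\M)=\omega$.
\end{definition}

A \textbf{path} is an infinite sequence $\Lambda[0],\Lambda[1],\dots$ of
states, each a successor of the preceding one. A (positional)
\textbf{collective strategy} $S_A$ selects an element of $\action(A,q)$ for
every state $q$. The set $\paths(q,S_A)$ consists of the paths from $q$ that
can arise when $A$ uses $S_A$ and $\overline A$ acts freely. The formulae of
\ATL{} are given by
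\[
\varphi::=p\mid\neg\varphi\mid\varphi\vee\varphi\mid\coop{A}\X\varphi
\mid\coop{A}\varphi\U\varphi\mid\coop{A}\varphi\R\varphi
\qquad(p\in\Pi,\ A\subseteq\Agt).
\]

\begin{definition}\label{def:comp}
In the \textbf{compositional semantics}, $\M,q\models p$ iff $q\in v(p)$, and
$\neg$ and $\vee$ are classical. Further, $\M,q\models\coop{A}\Phi$ iff there
is an $S_A$ such that every $\Lambda\in\paths(q,S_A)$ satisfies $\Phi$, where
$\Lambda$ satisfies
\begin{itemize}
\item $\X\psi$ iff $\M,\Lambda[1]\models\psi$;
\item $\psi\U\theta$ iff for some $i$, we have $\M,\Lambda[i]\models\theta$
and $\M,\Lambda[j]\models\psi$ for all $j<i$;
\item $\psi\R\theta$ iff for every $i$, we have $\M,\Lambda[i]\models\theta$
or $\M,\Lambda[j]\models\psi$ for some $j<i$.
\end{itemize}
\end{definition}

\section{Game-theoretic semantics}\label{sec:gts}

\subsection{Unbounded evaluation games}

The players are Eloise ($\mathbf E$) and Abelard ($\mathbf A$), and $\opl$
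denotes the opponent of $\pl$. In the \textbf{one step game}
$\step(\vrf,A,q)$, the player $\vrf$ picks $\alpha\in\action(A,q)$, then
$\ovrf$ picks $\beta\in\action(\overline A,q)$, and the result is the state
$o(q,\alpha,\beta)$.

\begin{definition}
A \textbf{position} is a triple $(\vrf,q,\chi)$ consisting of a player, called
the \textbf{verifier}, a state and a formula. The \textbf{unbounded evaluation
game} $\game(\M,q_{in},\varphi)$ starts at $(\mathbf E,q_{in},\varphi)$. At a
position $(\vrf,q_0,\chi)$ the rules are as follows.
\begin{enumerate}
\item If $\chi=p$, then $\vrf$ wins if $q_0\in v(p)$, and $\ovrf$ wins
otherwise.
\item If $\chi=\neg\psi$, play moves to $(\ovrf,q_0,\psi)$.
\item If $\chi=\psi\vee\theta$, then $\vrf$ moves to $(\vrf,q_0,\psi)$ or to
$(\vrf,q_0,\theta)$.
\item If $\chi=\coop{A}\X\psi$, play moves to $(\vrf,q,\psi)$, where $q$ is
the result of $\step(\vrf,A,q_0)$.
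\item If $\chi$ is $\coop{A}\psi\U\theta$ or $\coop{A}\psi\R\theta$, the
\textbf{embedded game} $\emb[q_0]$ starts at $q_0$. Its \textbf{controller}
$\ctr$ is $\vrf$ for until and $\ovrf$ for release. At the current state $q$,
the following happen in order:
\begin{enumerate}[label=\roman*)]
\item $\ctr$ may take the \textbf{$\theta$-exit}, to the position
$(\vrf,q,\theta)$;
\item failing that, $\octr$ may take the \textbf{$\psi$-exit}, to the position
$(\vrf,q,\psi)$;
\item failing that, $\step(\vrf,A,q)$ produces the next current state.
\end{enumerate}
If no exit is ever taken, $\ctr$ loses the evaluation game.
\end{enumerate}
\end{definition}

\subsection{Bounded evaluation games}

\begin{definition}
For an ordinal $\Gamma>0$, the \textbf{$\Gamma$-bounded evaluation game}
$\game(\M,q_{in},\varphi,\Gamma)$ differs only in rule 5. The controller first
announces a \textbf{time limit} $\gamma_0<\Gamma$, and the embedded game, now
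written $\emb[q_0,\gamma_0]$, is played with two additions. If the current
limit is $0$, the $\theta$-exit is taken at once. After each one step game the
limit decreases: a successor ordinal drops by one, and a limit ordinal is
replaced by a smaller ordinal chosen by $\ctr$.
\end{definition}

\subsection{Strategies and truth}

A \textbf{move} of $\vrf$ in $\step(\vrf,A,q)$ is a tuple
$\alpha\in\action(A,q)$. A move of $\ovrf$ is a response function
$f\colon\action(A,q)\to\action(\overline A,q)$. A strategy in an embedded game
tells its owner to exit or to make a certain move, depending on the current
state and on the current time limit, if any. We call it \textbf{state-based}
if it depends on the state alone. In a bounded game the controller also needs
a \textbf{timer}, which gives the value $t(\gamma,q)<\gamma$ that replaces a
limit ordinal $\gamma$ on arrival at $q$.

Strategies in evaluation games are positional. At each position they specify,
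as needed, a disjunct, a move, or a strategy for the embedded game. In the
bounded case they also specify the controller's initial limit and timer, and
the embedded strategy of $\octr$ may depend on the announced limit. A strategy
is \textbf{winning} if its owner wins every play that conforms to it.

\begin{definition}
We write $\M,q\models^g_u\varphi$ if Eloise has a winning strategy in
$\game(\M,q,\varphi)$, and $\M,q\models^g_\Gamma\varphi$ if she has one in
$\game(\M,q,\varphi,\Gamma)$. The \textbf{bounded} semantics $\models^g_b$ is
the case $\Gamma=2^{\card(\St)}$, and the \textbf{finitely bounded} semantics
$\models^g_f$ is the case $\Gamma=\omega$.
\end{definition}

\section{Analysing embedded games}\label{sec:embedded}

Fix a model, a coalition $A$, a verifier $\vrf$, a controller $\ctr$ and two
sets $T,K\subseteq\St$. We say that $\ctr$ \textbf{wins} a play of the
embedded game if it ends by a $\theta$-exit at a state in $T$ or by a
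$\psi$-exit at a state in $K$. All other plays, including the infinite ones,
are won by $\octr$. A path $\Lambda$ is \textbf{successful} if, for some $i$,
we have $\Lambda[i]\in T$ and $\Lambda[j]\in K$ for all $j<i$. It is
\textbf{$n$-successful} if this holds for some $i\le n$.

\subsection{Moves and plans}

The \textbf{outcomes} of a move at $q$ are the states that can result when it
is played. They form a non-empty set of successors of $q$. A player
\textbf{can force} $X\subseteq\St$ at $q$ if that player has a move whose
outcomes all lie in $X$. A \textbf{plan} for a player selects a move at every
state. A path \textbf{follows} the plan if each of its steps leads to an
outcome of the selected move. Note that the plans of $\vrf$ are exactly the
collective strategies $S_A$, and that the paths from $q$ following $S_A$ form
$\paths(q,S_A)$.

\begin{lemma}\label{lem:step}
Let $q$ be a state and $\pl$ a player.
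\begin{enumerate}[label=(\alph*)]
\item For every $X\subseteq\St$, either $\pl$ can force $X$ at $q$ or $\opl$
can force $\St\setminus X$ at $q$.
\item Given one plan for each player, some path from $q$ follows both.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) Replacing $X$ by its complement if necessary, we may take $\pl=\vrf$. If
$\vrf$ cannot force $X$, choose for each $\alpha$ a reply $f(\alpha)$ leading
outside $X$. Then $f$ forces $\St\setminus X$.
(b) At every state $q'$, the selected moves $\alpha$ and $f$ share the outcome
$o(q',\alpha,f(\alpha))$.
\end{proof}

\subsection{The least progress measure}

Fix an infinite ordinal $\rho$. For an ordinal-valued function $\ell$ on
$\St$, we write $\{\ell<\gamma\}$ for $\{q\mid\ell(q)<\gamma\}$, and similarly
for $\ge$ and $=$.

\begin{definition}
A \textbf{progress measure} is a function
$\ell\colon\St\to\{\gamma\mid\gamma\le\rho\}$ such that, whenever
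$\ell(q)<\rho$,
\[
q\in T,\quad\text{or}\quad
q\in K\text{ and $\ctr$ can force $\{\ell<\ell(q)\}$ at $q$}.
\tag{$\ast$}
\]
The constant function $\rho$ is a progress measure. Let $r(q)$ be the least
value taken at $q$ by any progress measure.
\end{definition}

\begin{lemma}\label{lem:measure}
The function $r$ has the following properties.
\begin{enumerate}[label=(\alph*)]
\item It is a progress measure.
\item If $\gamma<r(q)$, then $q\notin T$, and if moreover $q\in K$, then
$\octr$ can force $\{r\ge\gamma\}$ at $q$.
\item If $\St$ is finite and $r(q)<\rho$, then $r(q)<\card(\St)$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) Given $q$, take a progress measure $\ell$ with $\ell(q)=r(q)$. Since
$r\le\ell$, we have $\{\ell<\ell(q)\}\subseteq\{r<r(q)\}$. So $(\ast)$ at $q$
passes from $\ell$ to $r$.

(b) Otherwise, by Lemma~\ref{lem:step}(a), either $q\in T$, or $q\in K$ and
$\ctr$ can force $\{r<\gamma\}$ at $q$. Obtain $\ell$ from $r$ by lowering the
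value at $q$ to $\gamma$. Then $\{r<\delta\}\subseteq\{\ell<\delta\}$ for
every $\delta$. Hence $\ell$ satisfies $(\ast)$ at $q$, and inherits it from
$r$ elsewhere. So $\ell$ is a progress measure with $\ell(q)<r(q)$, which is
impossible.

(c) Replace each value $r(q)<\rho$ by the number of states in $\{r<r(q)\}$,
which is less than $\card(\St)$. This preserves strict inequalities between
values, so the result is a progress measure and bounds $r$ from above.
\end{proof}

\subsection{Strategies for the two players}

\begin{proposition}\label{prop:ctr}
Suppose that $r(q_0)<\rho$. Then $\ctr$ has a plan such that every path from
$q_0$ following it is successful, and is $r(q_0)$-successful if $r(q_0)$ is
finite. Moreover, $\ctr$ has a state-based strategy that wins $\emb[q_0]$ and,
with a suitable timer, $\emb[q_0,r(q_0)]$.
\end{proposition}

\begin{proof}
At each $q\notin T$ with $r(q)<\rho$, let the plan force $\{r<r(q)\}$;
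elsewhere it is arbitrary. When it is followed from $q_0$, condition $(\ast)$
shows that, until $T$ is reached, the states lie in $K$ and $r$ strictly
decreases. So $T$ is reached in finitely many steps, and in at most $r(q_0)$
steps if this is finite.

The strategy is to exit at states in $T$ and otherwise to follow the plan. It
wins $\emb[q_0]$, because $\octr$ only gets the chance to exit at states in
$K$. In the bounded game, let $t(\gamma,q)=r(q)$ if $r(q)<\gamma$, and
$t(\gamma,q)=0$ otherwise. Since $r$ decreases at each step, the time limit
always remains at least the value of $r$ at the current state. So time can run
out only where $r=0$. Such a state lies in $T$ by $(\ast)$, as no move forces
the empty set.
\end{proof}

\begin{proposition}\label{prop:octr}
Suppose that $\rho=\rbb(\M)$ and $r(q_0)=\rho$. Then $\octr$ has a plan that
no successful path from $q_0$ follows. Moreover, $\octr$ has a state-based
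strategy that wins $\emb[q_0]$, and $\emb[q_0,\gamma_0]$ for every ordinal
$\gamma_0$.
\end{proposition}

\begin{proof}
Let $q\in K$ and $r(q)=\rho$. As $\rho$ is regular and $q$ has fewer than
$\rho$ successors, there is $\gamma<\rho$ such that each successor of $q$ has
either $r<\gamma$ or $r=\rho$. By Lemma~\ref{lem:measure}(b), $\octr$ can
force $\{r\ge\gamma\}$ at $q$, and hence $\{r=\rho\}$. Let the plan do so at
all such $q$; elsewhere it is arbitrary.

When the plan is followed from $q_0$, we have $r=\rho$ up to and including the
first state outside $K$, or forever if there is none. By
Lemma~\ref{lem:measure}(b), none of these states lies in $T$, so the path is
not successful. The strategy is to exit at states outside $K$ and otherwise to
follow the plan. The play then never visits $T$ and never takes a $\psi$-exit
in $K$, so $\octr$ wins it.
\end{proof}

\begin{example}
The following model is from \cite{GKR18}. The states are $q_0$ and the pairs
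$(i,j)\in\mathbb N^2$. The successors of $q_0$ are all the pairs $(i,0)$, and
the only successor of $(i,j)$ is $(i,j+1)$. Let $A=\emptyset$, $\ctr=\vrf$,
$K=\St$ and $T=\{(i,i)\mid i\in\mathbb N\}$. Then $r(i,j)=i-j$ for $j\le i$,
and $r(q_0)=\omega$. For $\rho=\rbb(\M)=\omega_1$,
Proposition~\ref{prop:ctr} tells the controller to announce $\omega$ at $q_0$
and to lower it to $i$ on arrival at $(i,0)$.
\end{example}

\section{Game-theoretic vs compositional semantics}

\subsection{Equivalence of the unbounded, bounded and compositional
semantics}\label{sec:main}

\begin{theorem}\label{thm:main}
Let $\M$ be a \CGM{} and $\Gamma$ an ordinal. Suppose that
$\Gamma\ge\rbb(\M)$, or that $\St$ is finite and $\Gamma\ge\card(\St)$. Then,
for every state $q$ and \ATL-formula $\varphi$,
\[
\M,q\models\varphi\quad\text{iff}\quad
\M,q\models^g_u\varphi\quad\text{iff}\quad
\M,q\models^g_\Gamma\varphi .
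\]
If these conditions fail, Abelard has a winning strategy in both games. In
either case the winner needs only state-based strategies in the embedded games
(together with timers in the bounded game).
\end{theorem}

\begin{proof}
Call a position $(\vrf,q_0,\chi)$ \textbf{good} for $\vrf$ if
$\M,q_0\models\chi$, and good for $\ovrf$ otherwise. We prove the following
for both games.
\begin{quote}
\emph{Claim.} The player for whom a position is good can ensure that the next
position is again good for that player, or else that there is no next position
and that player wins.
\end{quote}
This suffices. The formula gets shorter from one position to the next, so a
play has finitely many positions. Making these choices at all positions good
for a player is therefore a winning strategy whenever the initial position is
good for that player. The initial position is good for Eloise iff
$\M,q\models\varphi$, and the players cannot both have winning strategies.

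The claim is immediate for proposition symbols, negations and disjunctions.
The formula $\coop{A}\X\psi$ is true at $q_0$ iff $\vrf$ can force there the
set of states satisfying $\psi$. If it is false, then $\ovrf$ can force the
complement, by Lemma~\ref{lem:step}(a).

Now let $\chi$ be $\coop{A}\psi\U\theta$ or $\coop{A}\psi\R\theta$, with
controller $\ctr$. We apply Section~\ref{sec:embedded} with $\rho=\rbb(\M)$
and
\[
T=\{q'\mid(\vrf,q',\theta)\text{ is good for }\ctr\},\qquad
K=\{q'\mid(\vrf,q',\psi)\text{ is good for }\ctr\}.
\]
Let $\pl=\ctr$ if $r(q_0)<\rho$, and $\pl=\octr$ otherwise. In the first case
$r(q_0)<\Gamma$, by the hypothesis on $\Gamma$ and
Lemma~\ref{lem:measure}(c), so $\ctr$ is allowed to announce $r(q_0)$. By
Propositions~\ref{prop:ctr} and~\ref{prop:octr}, $\pl$ wins the embedded game,
unbounded or bounded, with a state-based strategy. By the choice of $T$ and
$K$, this means that the exit position is good for $\pl$, or that the play is
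infinite and $\pl=\octr$ wins the evaluation game.

It remains to see that $(\vrf,q_0,\chi)$ is good for $\pl$. Say that
successful paths \emph{favour} $\ctr$ and all other paths favour $\octr$. For
until, $\vrf=\ctr$, the sets $T$ and $K$ are the truth sets of $\theta$ and
$\psi$, and a path is successful iff it satisfies $\psi\U\theta$. For release,
$\vrf=\octr$, the sets $T$ and $K$ are the complements of those truth sets,
and a path is successful iff it violates $\psi\R\theta$. So in both cases
$\chi$ is true at $q_0$ iff $\vrf$ has a plan whose paths from $q_0$ all
favour $\vrf$. The same two propositions give $\pl$ a plan whose paths from
$q_0$ all favour $\pl$. If $\pl=\vrf$, this plan shows that $\chi$ is true. If
$\pl=\ovrf$, every plan of $\vrf$ shares a path with it by
Lemma~\ref{lem:step}(b), so $\chi$ is false.
\end{proof}

\begin{corollary}
The relations $\models$, $\models^g_u$ and $\models^g_b$ coincide on every
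\CGM. On image-finite models they also coincide with $\models^g_f$.
\end{corollary}

\begin{proof}
Let $\kappa=\card(\St)$. If $\kappa$ is finite, then $2^\kappa\ge\kappa$.
Otherwise $2^\kappa\ge\kappa^+\ge\rbb(\M)$, since $\kappa^+$ is regular. In an
image-finite model, $\rbb(\M)=\omega$.
\end{proof}

\subsection{Stable time limit bounds}\label{sec:stable}

The equivalence is also stated in \cite{GKR18} for a class of bounds that is
defined through the games themselves. The \textbf{winning time label} of the
controller at $q_0$, relative to $\Gamma$, is the least $\gamma_0<\Gamma$ for
which $\ctr$ wins $\emb[q_0,\gamma_0]$, or $\mathsf{lose}$ if there is none.
Here $T$ and $K$ are as in the proof of Theorem~\ref{thm:main}, but with
$\models^g_\Gamma$ in place of $\models$. A bound is \textbf{globally stable}
for $\M$ if increasing it changes no label in any embedded game on $\M$. (In
\cite{GKR18} the opponent has labels too, which must also stay unchanged; we
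do not need this.)

\begin{lemma}\label{lem:small}
In the setting of Section~\ref{sec:embedded}, if $\gamma_0<r(q_0)$, then
$\octr$ has a winning strategy in $\emb[q_0,\gamma_0]$.
\end{lemma}

\begin{proof}
At a state $q$ with time limit $\gamma<r(q)$, let $\octr$ exit if $q\notin K$,
and otherwise force $\{r\ge\gamma\}$, using Lemma~\ref{lem:measure}(b). The
next limit is below $\gamma$, so the limit always stays below $r$. By the same
lemma, the play never visits $T$.
\end{proof}

\begin{corollary}
The conclusion of Theorem~\ref{thm:main} holds for every $\Gamma>0$ that is
globally stable for $\M$.
\end{corollary}

\begin{proof}
We may assume that $\Gamma<\rho=\rbb(\M)$. The proof of the theorem used its
hypothesis on $\Gamma$ only to infer $r(q_0)<\Gamma$ from $r(q_0)<\rho$. So
suppose that $r(q_0)<\rho$. By the theorem, $\models^g_\rho$ coincides with
$\models$. Hence the label at $q_0$ relative to $\rho$ is $r(q_0)$, by
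Proposition~\ref{prop:ctr} and Lemma~\ref{lem:small}. By stability this is
also the label relative to $\Gamma$, so it is less than $\Gamma$.
\end{proof}

\subsection{The finitely bounded semantics}\label{sec:finite}

On models with infinite branching, $\models^g_f$ can differ from $\models$.
Its compositional counterpart in \cite{GKR18} is the following.

\begin{definition}
The relation $\models_f$ has the same clauses as $\models$, except for until
and release. The formula $\coop{A}\psi\U\theta$ holds iff, for \emph{some}
$n<\omega$, its clause in Definition~\ref{def:comp} holds with $i$ restricted
to $i\le n$. The formula $\coop{A}\psi\R\theta$ holds iff, for \emph{every}
$n<\omega$, its clause holds with $i$ restricted to $i\le n$. The strategy
$S_A$ may depend on $n$.
\end{definition}

We only need a replacement for Proposition~\ref{prop:octr}. The plan below is
essentially the $n$-canonical strategy of \cite{GKR18}.

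\begin{lemma}\label{lem:finite}
In the setting of Section~\ref{sec:embedded}, let $\rho=\omega$,
$r(q_0)=\omega$ and $n<\omega$. Then $\octr$ has a plan that no $n$-successful
path from $q_0$ follows, and a state-based winning strategy in $\emb[q_0,n]$.
\end{lemma}

\begin{proof}
For $q\in K$ with $r(q)>0$, let $m(q)$ be the largest $m\le n$ with $m<r(q)$.
Let the plan force $\{r\ge m(q)\}$ at $q$, using Lemma~\ref{lem:measure}(b);
elsewhere it is arbitrary. Suppose that $q_0,\dots,q_i$ follow the plan, where
$i\le n$ and $q_j\in K$ for all $j<i$. Then $r(q_j)>n-j$ for all $j\le i$.
Indeed, this holds for $j=0$, and if it holds for some $j<i$, then
$r(q_{j+1})\ge m(q_j)\ge n-j$. In particular $r(q_i)>0$, so $q_i\notin T$.
This proves the first assertion. For the second, $\octr$ exits outside $K$ and
otherwise follows the plan. The play has at most $n$ steps, so it never
visits~$T$.
\end{proof}

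\begin{theorem}
For every \CGM{} $\M$, state $q$ and \ATL-formula $\varphi$,
\[
\M,q\models_f\varphi\quad\text{iff}\quad\M,q\models^g_f\varphi .
\]
\end{theorem}

\begin{proof}
Repeat the proof of Theorem~\ref{thm:main} for the $\omega$-bounded game,
defining good positions by $\models_f$ and taking $\rho=\omega$. Only the case
of until and release changes. An until-formula is now true at $q_0$ iff, for
some $n$, the player $\ctr$ has a plan whose paths from $q_0$ are all
$n$-successful. A release-formula is true iff, for every $n$, the player
$\octr$ has a plan with no $n$-successful path from $q_0$. By
Lemma~\ref{lem:step}(b), these two conditions exclude each other. Thus the
first makes the position good for $\ctr$, and the second makes it good for
$\octr$, whichever the operator is.

If $r(q_0)<\omega$, Proposition~\ref{prop:ctr} gives the first condition, and
$\ctr$ wins the embedded game by announcing $r(q_0)$. If $r(q_0)=\omega$,
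Lemma~\ref{lem:finite} gives the second, and $\octr$ wins the embedded game
whichever finite limit is announced.
\end{proof}

\subsection*{Concluding remarks}

The branching of the model enters the proof of Theorem~\ref{thm:main} at one
point, in Proposition~\ref{prop:octr}. There, regularity turns the ability to
force $r\ge\gamma$ for each $\gamma<\rho$ into the ability to force $r=\rho$
with a single move. In the finitely bounded semantics such a move need not
exist, which is why the opponent's plan in Lemma~\ref{lem:finite} depends on
the announced limit.

The strategies we have constructed win against every behaviour of the other
player. Hence the equivalences proved here remain true if the players of the
evaluation games may use the whole history of the play. We have not revisited
the constructions of \cite{GKR18} which show that the regular branching bound
cannot in general be lowered; the equivalence theorems do not depend on them.

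\begin{thebibliography}{99}

\bibitem{AHK02}
R.~Alur, T.~A. Henzinger and O.~Kupferman.
Alternating-time temporal logic.
\emph{J. ACM}, 49(5):672--713, 2002.

\bibitem{BKMP19}
P.~Baldan, B.~K\"onig, C.~Mika-Michalski and T.~Padoan.
Fixpoint games on continuous lattices.
\emph{Proc. ACM Program. Lang.}, 3(POPL), 2019. arXiv:1810.11404.

\bibitem{GD06}
V.~Goranko and G.~van Drimmelen.
Complete axiomatization and decidability of alternating-time temporal logic.
\emph{Theor. Comput. Sci.}, 353:93--117, 2006.

\bibitem{GKR18}
V.~Goranko, A.~Kuusisto and R.~R\"onnholm.
Game-theoretic semantics for alternating-time temporal logic.
\emph{ACM Trans. Comput. Log.}, 19(3):17:1--17:38, 2018. arXiv:1602.07667.

\bibitem{GKR21}
V.~Goranko, A.~Kuusisto and R.~R\"onnholm.
Game-theoretic semantics for $\mathrm{ATL}^+$ with applications to model
checking.
\emph{Inf. Comput.}, 276:104554, 2021. arXiv:1702.08405.

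\bibitem{HKR20}
L.~Hella, A.~Kuusisto and R.~R\"onnholm.
Bounded game-theoretic semantics for modal mu-calculus and some variants.
In \emph{GandALF 2020}, EPTCS 326, pages 82--96, 2020. arXiv:2009.10880; see
also arXiv:1706.00753.

\bibitem{HS97}
J.~Hintikka and G.~Sandu.
Game-theoretical semantics.
In \emph{Handbook of Logic and Language}, pages 361--410. Elsevier, 1997.

\bibitem{Jur00}
M.~Jurdzi\'nski.
Small progress measures for solving parity games.
In \emph{STACS 2000}, LNCS 1770, pages 290--301. Springer, 2000.

\bibitem{Kla94}
N.~Klarlund.
Progress measures, immediate determinacy, and a subset construction for tree
automata.
\emph{Ann. Pure Appl. Logic}, 69:243--268, 1994.

\bibitem{KK22}
J.~Ko{\l}odziejski and B.~Klin.
Countdown $\mu$-calculus.
In \emph{MFCS 2022}. arXiv:2208.00536.

\bibitem{Ohl23}
P.~Ohlmann.
Characterizing positionality in games of infinite duration over infinite
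graphs.
\emph{TheoretiCS}, 2, 2023. arXiv:2205.04309.

\bibitem{Tar55}
A.~Tarski.
A lattice-theoretical fixpoint theorem and its applications.
\emph{Pacific J. Math.}, 5:285--309, 1955.

\bibitem{Zie98}
W.~Zielonka.
Infinite games on finitely coloured graphs with applications to automata on
infinite trees.
\emph{Theor. Comput. Sci.}, 200:135--183, 1998.

\end{thebibliography}

\end{document}
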